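# Blocking without gaps: critical block lengths for the independence of truncated block sums under β-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how long adjacent blocks of a bounded β-mixing series must be for their sums to coincide with independent copies with high probability. Mixing alone never suffices. Under a conditional nonsingularity assumption, which covers Markov models with densities and latent processes observed with noise, we obtain a finite-sample bound and the exact limit of the optimal coupling error. For a rapidly mixing series of length $n$ with $p$ independent coordinates, the critical block length is $(np)^{1/(r+1)}$, where $r\ge2$ is the order of the first nonzero cumulant across a block boundary. Every such $r$ occurs. Under $\beta(k)=O(k^{-a})$, the worst-case critical exponent is $\max\{1/3,\,2/(a+2)\}$. At the block length that is optimal for variance estimation, the coupling error of a scalar series tends to the universal value $2\Phi(1/4)-1\approx0.197$.

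**Keywords:** β-mixing; adjacent blocks; maximal coupling; batch means; Hellinger distance; block self-normalization

**Mathematics Subject Classification:** Primary 60G10, 62M10; Secondary 60F05, 62B15

## 1. Introduction

Blocking is the usual route from dependent to independent data. If $m$ blocks of a β-mixing sequence are separated by gaps of length $g$, they can be made equal to independent blocks outside an event of probability $(m-1)\beta(g)$. Many statistics, however, are built from blocks with no gaps between them.

Alnssyan, Alsubie and Dar [1] normalize a robust CUSUM statistic using sums of truncated observations over $m$ adjacent blocks of length $\ell$. Their Lemma 3.1 states that these sums can be coupled with independent copies with failure probability at most $(m-1)\beta(\ell)$. Its proof treats neighboring blocks as $\ell$ steps apart when they are one step apart, and the statement is false (Proposition 4.1). It nevertheless suggests a natural question. Adjacent blocks do not become independent as they grow, but their sums might, since a sum retains little information about the ends of its block. How long must the blocks be?

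The classical coupling [4, 19] requires gaps. Without gaps, a fixed number of block sums are asymptotically independent in the sense of weak convergence [9], and strong approximations such as [5] couple many of them up to an additive error. The correlation between neighboring sums underlies the $n^{1/3}$ rule for batch lengths [8, 17]. None of these gap-free results controls total variation. For Gaussian series the question is a covariance calculation, but we know of no earlier answer beyond that case.

We make four contributions. First, we show that mixing alone gives no gap-free coupling, but gives an explicit dimension-free one after a Gaussian perturbation. Second, we remove the perturbation under conditional nonsingularity. Third, we find the exact limit of the optimal coupling error, with critical exponents $1/3,1/4,1/5,\dots$. Fourth, we find the critical exponent under polynomial mixing.

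The main new tool is a Hellinger bound across one block boundary that gains a factor $\ell^{-1/2}$ from each side. We also borrow several ideas: conditional smoothness assumptions from Götze and Hipp [10], the splitting of a smooth component as in [2], Tikhomirov's expansion of characteristic functions [18], and the Hellinger process [12].

**Organization.** Section 2 fixes the model, and Section 3 develops the tools. Section 4 states and proves the main results. Section 5 gives examples, and Section 6 concludes.

## 2. Model, coupling distance, and boundary cumulants

### 2.1. Adjacent block sums

Let $(\Xi_t)_{t\in\mathbb Z}$ be strictly stationary with values in a standard Borel space. Write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The coefficient $\beta(k)$ is the TV distance between the joint law of $(\Xi_t)_{t\le0}$ and $(\Xi_t)_{t\ge k}$ and the product of their laws [7]. Put $\beta(0)=1$ and

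$$\Lambda(x):=\sum_{1\le k\le x}k\sqrt{\beta(k)}.$$

We call $\Xi$ *rapidly mixing* if $\beta(k)=O(k^{-a})$ for every $a$.

Let $Y_t=f(\Xi_t)$ with $f$ bounded and, unless stated otherwise, real-valued. In [1], under the hypothesis of no change, $Y_t=\mathcal T_u(\mu+\varepsilon_t)$, where $\mathcal T_u(x)=\operatorname{sign}(x)\min\{|x|,u\}$. The block sums are

$$Z_b:=\sum_{t=(b-1)\ell+1}^{b\ell}Y_t,\qquad b=1,\dots,m,\quad m\ge2,$$

and $\mu_\ell$ is their common law. For $p$ independent copies of the series, define

$$d_p(m,\ell):=\mathrm{TV}\big(\mathcal L(Z_1,\dots,Z_m)^{\otimes p},\ \mu_\ell^{\otimes mp}\big).$$

This is the smallest failure probability of a coupling of all $mp$ sums with independent copies. It is nondecreasing in $m$ and $p$.

### 2.2. Conditional nonsingularity

**Assumption 2.1.** *There are an integer $q\ge1$ and variables $W_k=w(\Xi_{kq},\dots,\Xi_{(k+1)q})$ with the following properties.*

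*(i) Given $(W_k)_{k\in\mathbb Z}$, the cells $(\Xi_{kq+1},\dots,\Xi_{(k+1)q})$ are independent, and the law of cell $k$ depends only on $W_k$.*

*(ii) With positive probability, the law of $Y_1+\dots+Y_q$ given $W_0$ has a nonzero absolutely continuous part.*

**Remark 2.2.** Part (i) holds for every Markov chain, with $W_k=(\Xi_{kq},\Xi_{(k+1)q})$. It also holds for $\Xi_t=(U_t,\zeta_t)$, where $U$ is any stationary process and $\zeta$ is independent i.i.d. noise, with $q=1$ and $W_k=U_{k+1}$.

### 2.3. Boundary cumulants

For $t_1\le\dots\le t_n$, we use the standard bound [16]

$$|\operatorname{cum}(Y_{t_1},\dots,Y_{t_n})|\le C_n\,\beta\big(\max_i(t_{i+1}-t_i)\big).\tag{2.1}$$

Let $\sigma^2:=\sum_{k\in\mathbb Z}\operatorname{Cov}(Y_0,Y_k)$. For $j,k\ge1$, define

$$\kappa_{jk}:=\sum_{s_1,\dots,s_j\le0}\ \sum_{t_1,\dots,t_k\ge1}\operatorname{cum}(Y_{s_1},\dots,Y_{s_j},Y_{t_1},\dots,Y_{t_k}).$$

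These series converge absolutely under rapid mixing. For $\sigma^2$ and $\kappa_{11}=\sum_{k\ge1}k\operatorname{Cov}(Y_0,Y_k)$, the condition $\Lambda(\infty)<\infty$ is enough. The *boundary order* $r$ and its constant $\lambda\ge0$ are

$$r:=\inf\{j+k:\kappa_{jk}\ne0\},\qquad \lambda^2:=\sigma^{-2r}\sum_{j+k=r}\frac{\kappa_{jk}^2}{j!\,k!}.\tag{2.2}$$

Affine changes of $f$ do not affect $d_p$, $r$ or $\lambda$. In the general scalar proofs we therefore assume $\mathbb EY_t=0$ and $|Y_t|\le1$.

A single boundary is described by

$$\xi:=(\Xi_t)_{t\le-\ell},\qquad Z^-:=\sum_{-\ell<t\le0}Y_t,\qquad Z^+:=\sum_{0<t\le\ell}Y_t,$$

together with the laws $P:=\mathcal L(\xi,Z^-,Z^+)$ and $Q:=\mathcal L(\xi,Z^-)\otimes\mu_\ell$. Constants $c,C$ may depend on the model but not on $(\ell,m,p)$.

## 3. Preliminaries

### 3.1. Two Hellinger inequalities

Write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2\le2\,\mathrm{TV}(\nu,\nu')$ and $\nu T=\int T\,d\nu$.

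**Lemma 3.1.** *Let $\nu,\nu'$ be probability measures.*

*(a) If $|(\nu-\nu')T|\le x\|T\|_{L^2(\nu+\nu')}+y\|T\|_\infty$ for all bounded $T$, then $H^2(\nu,\nu')\le x^2+2y$.*

*(b) Suppose $\nu,\nu'$ are laws of a finite sequence. Let $h_i$ be the squared Hellinger distance between their conditional laws of term $i$ given the earlier terms. Then $\mathrm{TV}(\nu,\nu')\le4(\sum_i\mathbb E_\nu h_i)^{1/2}$.*

*Proof.* (a) Take $T=d(\nu-\nu')/d(\nu+\nu')$ and $\Delta=\|T\|^2_{L^2(\nu+\nu')}$. Then $H^2\le\Delta\le x\sqrt\Delta+y\le(x^2+\Delta)/2+y$.

(b) Let $(1+D_i)^2$, with $D_i\ge-1$, be the $i$th conditional likelihood ratio of $\nu'$ to $\nu$. Put $\eta=\sum_i\mathbb E_\nu h_i$. Under $\nu$, the variable $D_i$ has conditional mean $-h_i/2$ and conditional second moment at most $h_i$. Hence $\mathbb E_\nu|\sum D_i|\le\sqrt\eta+\eta/2$.

Use $\log(1+x)\ge x-x^2$ when all $|D_i|\le1/2$, and $1\le4\sum D_i^2$ otherwise. This gives

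$$\mathrm{TV}=\mathbb E_\nu\Big(1-\prod(1+D_i)^2\Big)_+\le2\,\mathbb E_\nu\Big|\sum D_i\Big|+4\,\mathbb E_\nu\sum D_i^2\le2\sqrt\eta+5\eta.$$

The claim follows for $\eta\le1/16$ and is trivial otherwise. □

### 3.2. Dependence across a smoothed boundary

**Lemma 3.2.** *Let $s\ge1$ and $L=\lfloor s\rfloor$. Let $(\mathcal P_i)_{i=0}^L$ and $(\mathcal Q_j)_{j=0}^L$ be decreasing families of σ-fields with $\beta(\mathcal P_i,\mathcal Q_j)\le\beta(i+j+1)$, and let $\xi$ be $\mathcal P_L$-measurable. Let $A_i,B_j\in\mathbb R^p$ be $\mathcal P_i$- and $\mathcal Q_j$-measurable, with $|A_i-A_{i+1}|\le1$ and $|B_j-B_{j+1}|\le1$ in Euclidean norm.*

*Let $N,N'$ be standard normal vectors, independent of each other and of everything else. Put*

$$V^-=A_0+sN,\quad V^+=B_0+sN',\quad \tilde P=\mathcal L(\xi,V^-,V^+),\quad \tilde Q=\mathcal L(\xi,V^-)\otimes\mathcal L(V^+).$$

*Then $H(\tilde P,\tilde Q)\le11\,\Lambda(2s)/s^2$.*

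*Proof.* Let $\mathbb P$ be the joint law on $\mathcal P_0\otimes\mathcal Q_0$ and $\mathbb P^\otimes$ the product of its marginals. Put $D=\mathbb E-\mathbb E^\otimes$. For bounded $T$, write $\|T\|_2=\|T\|_{L^2(\tilde P+\tilde Q)}$ and

$$T_{ij}=\mathbb E_{N,N'}T(\xi,A_i+sN,B_j+sN'),\qquad F_{ij}=T_{ij}-T_{i+1,j}-T_{i,j+1}+T_{i+1,j+1}.$$

Both variables are $\mathcal P_i\otimes\mathcal Q_j$-measurable. Since $T_{00}=\sum_{i,j<L}F_{ij}+T_{L0}+T_{0L}-T_{LL}$,

$$\Big|(\tilde P-\tilde Q)T-\sum_{0\le i,j<L}DF_{ij}\Big|\le6\beta(L+1)\|T\|_\infty.\tag{3.1}$$

Put $e_x(N)=\exp(\langle x,N\rangle-|x|^2/2)$ and $x_i=(A_i-A_0)/s$. Let $R_i=e_{x_i}(N)-e_{x_{i+1}}(N)$, and define $R_j'$ likewise from $B$ and $N'$. A Gaussian change of measure gives

$$F_{ij}=\mathbb E_{N,N'}\big[T(\xi,V^-,V^+)R_iR_j'\big].\tag{3.2}$$

For $|x|\le1$ and a unit vector $v$, we have $\mathbb E_N(\partial_ve_x)^2=e^{|x|^2}(1+\langle v,x\rangle^2)\le2e$. Hence $\mathbb E_NR_i^2\le2e/s^2$, and Cauchy–Schwarz yields

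$$\|F_{ij}\|_{L^2(\mathbb P+\mathbb P^\otimes)}\le2e\,s^{-2}\|T\|_2.$$

On $\mathcal P_i\otimes\mathcal Q_j$, the variation measure of $\mathbb P-\mathbb P^\otimes$ has mass at most $2\beta(i+j+1)$ and is dominated by $\mathbb P+\mathbb P^\otimes$. A second use of Cauchy–Schwarz gives

$$|DF_{ij}|\le2\sqrt2\,e\,s^{-2}\sqrt{\beta(i+j+1)}\,\|T\|_2.\tag{3.3}$$

At most $k$ pairs satisfy $i+j+1=k$. Also, monotonicity gives $\beta(L+1)\le4\Lambda(2s)^2/s^4$. Lemma 3.1(a) now yields $H^2\le(8e^2+48)\Lambda(2s)^2/s^4$. □

### 3.3. A Gaussian component of the block sums

**Lemma 3.3.** *Let Assumption 2.1 hold and fix an integer $K\ge1$. For large $\ell$ there are $s=s_\ell\le\sqrt\ell/2$, with $s^2/\ell$ tending to a positive limit, and variables $A_0,B_0$ bounded by $C\ell$, such that Lemma 3.2 applies to $\xi$ and*

$$A_i=A_0-\sum_{-i<t\le0}Y_t,\qquad B_j=B_0-\sum_{0<t\le j}Y_t.$$

*Moreover,*

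$$\mathrm{TV}(P,\tilde P)+\mathrm{TV}(Q,\tilde Q)\le C\big(\ell^{-K}+\beta(\lfloor\sqrt\ell\rfloor)\big).\tag{3.4}$$

*Proof.* **Minorization.** By Poincaré recurrence, there is $k\ge1$ such that the sums over cells $0$ and $k$ are both conditionally nonsingular with positive probability. Merge the cells in groups of $k+1$, which preserves Assumption 2.1(i). The convolution of two bounded integrable densities is continuous. So, with positive probability, the conditional law of a merged cell sum dominates a nonzero continuous density. By countability, there are a fixed interval $I$ and a fixed $c>0$ such that this law dominates $c\,\mathrm{Leb}|_I$ on an event $\{W_0\in\mathcal W\}$ of positive probability.

**Moment matching.** The vector of the first $2K+2$ normal moments is interior to the convex hull of $\{(x,\dots,x^{2K+2}):x\in\mathbb R\}$. Indeed, no nonzero nonnegative polynomial has normal expectation zero. The vector is therefore interior to the hull of finitely many of these points. It remains so when the points are replaced by the moment vectors of narrow uniform laws.

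After an affine change, we obtain a bounded density $\varrho$ on $I$ whose cumulants of orders $3,\dots,2K+2$ vanish. The Edgeworth expansion in total variation [6, Theorem 19.5] then has no correction terms. It says that $\varrho^{*k}$ is within $o(k^{-K})$ of the normal law with the same mean and variance.

**Marking.** On $\{W_k\in\mathcal W\}$, the conditional law of the cell sum dominates $c'\varrho$ for a fixed $c'>0$. Use an independent uniform variable to mark cell $k$ with probability equal to the corresponding Radon–Nikodym derivative. Given $W$ and the marks, the cells are independent, and the sums over marked cells have density $\varrho$.

The marks are stationary with positive mean. Split them into residue classes modulo $\lfloor\sqrt\ell\rfloor+1$. Berbee's lemma [3, 4] couples each class with independent marks, each of which differs from the original with probability at most $\beta(\lfloor\sqrt\ell\rfloor)$. Apply Markov's inequality to the total number of mismatches, and Hoeffding's inequality within each class. For a small $c>0$, each of $[-2\ell/3,-\ell/3]$ and $[\ell/3,2\ell/3]$ then contains $k_\ell=\lfloor c\ell\rfloor$ marked cells, except with probability

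$$O\big(\beta(\lfloor\sqrt\ell\rfloor)+\ell e^{-c\sqrt\ell}\big).$$

**Replacement.** Select the first $k_\ell$ marked cells in each interval. Let $G^\pm$ be their total sum minus $k_\ell$ times the mean of $\varrho$, with $G^\pm=0$ if there are too few marked cells. Set

$$A_0=Z^--G^-,\qquad B_0=Z^+-G^+,\qquad s^2=k_\ell\operatorname{Var}(\varrho).$$

Condition on $W$, the marks and the unselected cells. This fixes $(\xi,A_0,B_0)$. If both selections succeed, $G^-$ and $G^+$ are conditionally independent, and each is within $o(\ell^{-K})$ of $N(0,s^2)$. This bounds $\mathrm{TV}(P,\tilde P)$, and $\mathrm{TV}(Q,\tilde Q)\le2\,\mathrm{TV}(P,\tilde P)$.

Finally, let $\mathcal P_i$ be generated by $(\Xi_t)_{t\le-i}$ and the uniforms of the left interval. Let $\mathcal Q_j$ be generated by $(\Xi_t)_{t>j}$ and the uniforms of the right interval. These σ-fields satisfy the hypotheses of Lemma 3.2 for large $\ell$. □

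### 3.4. Factorization to all orders

Let $C_R(w,z)$ be the part of total degree less than $R$ of the formal series

$$\exp\Big(\sum_{j,k\ge1}\frac{\kappa_{jk}}{j!\,k!}w^jz^k\Big).$$

**Lemma 3.4.** *Under rapid mixing, for each $R\ge2$ and uniformly over real $|\theta|,|\theta'|\le\ell^{-2/5}$,*

$$\mathbb E\Big|\mathbb E[e^{i\theta Z^-+i\theta'Z^+}\mid\xi]-C_R(i\theta,i\theta')\,\mathbb E[e^{i\theta Z^-}\mid\xi]\,\mathbb Ee^{i\theta'Z^+}\Big|=O(\ell^{-3R/10}).$$

*Proof.* Put $g=\lfloor\ell^{1/10}\rfloor$ and $\epsilon=g\max(|\theta|,|\theta'|)$. Write $\approx$ for equality up to $O(\epsilon^R+\beta(g))$. Define

$$S_k=\sum_{-\ell<t\le-kg}Y_t,\qquad \delta_k=e^{i\theta(S_k-S_{k+1})}-1,$$

so that $|\delta_k|\le\epsilon$. By induction on $R$, with empty products equal to 1,

$$e^{i\theta S_k}=\sum_{j=1}^R\delta_k\cdots\delta_{k+j-2}\,e^{i\theta S_{k+j}}+\delta_k\cdots\delta_{k+R-1}\,e^{i\theta S_{k+R}}.\tag{3.5}$$

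In the $j$th term of the sum, a gap of length $g$ separates the $\delta$'s from $S_{k+j}$. Fix $h=h(\xi)$ with $|h|\le1$. Put $u_k=\mathbb E[he^{i\theta S_k}]$ and $b_j=\mathbb E[\delta_0\cdots\delta_{j-2}]$. By stationarity,

$$u_k\approx\sum_{j=1}^Rb_ju_{k+j},\qquad 0\le k\le2R^2.\tag{3.6}$$

For complex $|\theta|<c/g$, we have $b_1=1$ and $|b_j|\le(2c)^{j-1}$. For small $c$, Rouché's theorem shows that $\sum_jb_jx^j-1$ has exactly one zero $z(\theta)$ in $|x-1|<1/2$. This zero is analytic in $\theta$. For the real $\theta$ in the statement, factor

$$\sum_{j=1}^Rb_jx^j-1=(x-z)\sum_{j=0}^{R-1}f_jx^j,\qquad f_0=1/z,\quad f_j=O(\epsilon)\ \ (j\ge1).$$

By (3.6), the bounded numbers $v_k=u_{k+1}-zu_k$ satisfy

$$|v_k|\le C\epsilon\max_{k<j<k+R}|v_j|+O(\epsilon^R+\beta(g)).$$

Iterating $R$ times gives $v_k\approx0$ for $k<R$. Hence $u_j\approx z^ju_0$ for $j\le R$.

Now use (3.5) with $k=0$. For every bounded function $G$ of $(\Xi_t)_{t\ge1}$,

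$$\mathbb E[he^{i\theta Z^-}G]\approx u_0\,\mathbb E[\omega_\theta G],\qquad \omega_\theta:=\sum_{j=1}^Rz(\theta)^j\,\delta_0\cdots\delta_{j-2}.$$

The weight $\omega_\theta$ is a function of $(\Xi_t)_{t\le0}$ that does not depend on $h$. It is bounded and analytic on $|\theta|<c/g$. The time-reversed argument, with $h=1$, gives a weight $\omega'_{\theta'}$ for $Z^+$. Applying the two expansions in turn,

$$\mathbb E[he^{i\theta Z^-+i\theta'Z^+}]\approx J(\theta,\theta')\,\mathbb E[he^{i\theta Z^-}]\,\mathbb Ee^{i\theta'Z^+},\qquad J:=\mathbb E[\omega_\theta\omega'_{\theta'}].\tag{3.7}$$

By Cauchy's estimates, $J$ is within $O(\epsilon^R)$ of its Taylor polynomial of degree $R-1$. To identify that polynomial, consider

$$J^\circ=\frac{\mathbb Ee^{i\theta Z^-+i\theta'Z^+}}{\mathbb Ee^{i\theta Z^-}\,\mathbb Ee^{i\theta'Z^+}},$$

which is bounded and analytic on $|\theta|,|\theta'|<1/(4\ell)$. Take $h=1$ in (3.7) and $\tau=\ell^{-M}$ with $M$ large. On $[-\tau,\tau]^2$, the Taylor polynomials of $J$ and $J^\circ$ differ by $O((\ell\tau)^R+\beta(g))$. Their coefficients therefore differ by $O(\ell^R\tau+\tau^{-R}\beta(g))$. Since $M$ is arbitrary, this is smaller than every power of $1/\ell$.

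The coefficients of $\log J^\circ$ are given by the mixed cumulants of $(Z^-,Z^+)$. By (2.1), these approach $\kappa_{jk}$ faster than every power of $1/\ell$. We may thus replace $J$ by $C_R(i\theta,i\theta')$ in (3.7), at cost $O(\ell^{-3R/10})$. Taking the supremum over $h$ finishes the proof. □

## 4. Main results

### 4.1. What mixing alone gives

**Proposition 4.1** (No coupling from mixing alone)**.** *There is a bounded stationary sequence with $\beta(2)=0$, $\sigma^2=1$ and absolutely continuous finite-dimensional laws such that, for all $\ell$,*

$$d_1(m,\ell)\ge1-(63/64)^{\lfloor m/2\rfloor}.$$

*Proof.* Let $Y_t=\zeta_t+\eta_t-\eta_{t-1}$, where the $\zeta_t$ are random signs, the $\eta_t$ are uniform on $[0,1/4]$, and all are independent. The listed properties are immediate. Subtracting the nearest integer from $Z_b$ recovers $D_b=\eta_{b\ell}-\eta_{(b-1)\ell}$. The event $\{D_b>1/8,\ D_{b+1}>1/8\}$ is impossible, but it has probability $1/64$ under the product law. Apply this to disjoint pairs of blocks. □

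This obstruction lives in the fine digits of the sums. A Gaussian perturbation removes it, whatever the dependence between coordinates.

**Theorem 4.2** (Dimension-free coupling of perturbed sums)**.** *Let $Y_t\in\mathbb R^p$ satisfy $|Y_t|\le\rho$, and let $\rho\le s\le\rho\ell$. Let $N_b$ be i.i.d. standard normal vectors independent of $\Xi$. Then $(Z_b+sN_b)_{b\le m}$ can be coupled with independent copies with failure probability at most*

$$44\sqrt{m-1}\,(\rho/s)^2\,\Lambda(2s/\rho).$$

*Proof.* Rescale so that $\rho=1$. At the boundary after block $b$, let $\xi$ consist of the first $b-1$ perturbed sums. Let $A_i$ be $Z_b$ without its last $i$ terms, and let $B_j$ be $Z_{b+1}$ without its first $j$ terms. Apply Lemma 3.2 at each of the $m-1$ boundaries, and then Lemma 3.1(b). □

### 4.2. Finite-sample coupling without perturbation

**Theorem 4.3.** *Under Assumption 2.1, for all $\ell$, $m$ and $p$,*

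$$d_p(m,\ell)\le C\,\frac{\sqrt{(m-1)p}}{\ell}\,\big(1+\Lambda(\sqrt\ell)\big).$$

*Proof.* By enlarging $C$, we may assume that $\ell$ is large. Use Lemma 3.3 with $K=2$, Lemma 3.2, and the bound $\beta(\lfloor\sqrt\ell\rfloor)\le C\Lambda(\sqrt\ell)^2/\ell^2$. The triangle inequality gives

$$H(P,Q)\le C\big(1+\Lambda(\sqrt\ell)\big)/\ell.$$

List the $mp$ block sums one coordinate after another, and apply Lemma 3.1(b). The first sum in each coordinate contributes zero. Every other sum contributes at most $H^2(P,Q)$, by stationarity and data processing. □

### 4.3. The exact coupling error

**Theorem 4.4.** *Let Assumption 2.1 hold. Suppose that either*

*(i) $\Lambda(\infty)<\infty$ and $\kappa_{11}\ne0$, so that $r=2$ and $\lambda=|\kappa_{11}|/\sigma^2$; or*

*(ii) $\Xi$ is rapidly mixing and $r<\infty$.*

*Then $\sigma>0$ and, as $\ell\to\infty$,*

$$\sup_{m\ge2,\ p\ge1}\left|d_p(m,\ell)-\left\{2\Phi\left(\frac{\lambda\sqrt{(m-1)p}}{2\,\ell^{r/2}}\right)-1\right\}\right|\longrightarrow0.\tag{4.1}$$

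*If instead $\Xi$ is rapidly mixing and $r=\infty$, then $d_p(m,\ell)\le C_M\sqrt{mp}\,\ell^{-M}$ for every $M$.*

With $n=m\ell$, the coupling error in (4.1) tends to 0 exactly when $\ell/(np)^{1/(r+1)}\to\infty$. It tends to 1 exactly when this ratio tends to 0.

*Proof.* Apply Lemma 3.3 with $K=r+3$. In case (i), monotonicity gives $\beta(k)=o(k^{-4})$. So in both cases the right side of (3.4) is $o(\ell^{-r})$.

A bounded stationary sequence with summable mixing coefficients satisfies the central limit theorem [11], so $Z^+/\sqrt\ell\Rightarrow N(0,\sigma^2)$. The Gaussian component forces $\sigma^2\ge\lim s^2/\ell>0$.

Let $\mathrm{He}_j$ be the monic Hermite polynomials, and put

$$\psi_\ell:=\frac{\ell^{r/2}}{s^r}\sum_{j+k=r}\frac{\kappa_{jk}}{j!\,k!}\,\mathbb E[\mathrm{He}_j(N)\mid\xi,V^-]\;\mathbb E[\mathrm{He}_k(N')\mid V^+].$$

This function is bounded in $L^4(\tilde Q)$. We first prove that, uniformly over bounded $T$,

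$$\big|\tilde PT-\tilde Q[(1+\ell^{-r/2}\psi_\ell)T]\big|\le o(\ell^{-r/2})\|T\|_2+o(\ell^{-r})\|T\|_\infty.\tag{4.2}$$

**Proof of (4.2) in case (i).** Fix $i$ and $j$. In $L^2(N)$ we have $sR_i=Y_{-i}N+O(1/s)$, and similarly $sR'_j=Y_{j+1}N'+O(1/s)$. By (3.2),

$$s^2DF_{ij}=\operatorname{Cov}(Y_{-i},Y_{j+1})\,\mathbb E^\otimes[TNN']+M_{ij}T+O(1/s)\|T\|_2,$$

where $T$ is evaluated at $(\xi,V^-,V^+)$ and $M_{ij}$ is the signed measure

$$M_{ij}T=(\mathbb E-\mathbb E^\otimes)[TNN'Y_{-i}Y_{j+1}]-\operatorname{Cov}(Y_{-i},Y_{j+1})\,\mathbb E^\otimes[TNN'].$$

Let $g=\lfloor\sqrt s\rfloor$. Replacing $(A_0,B_0)$ by $(A_g,B_g)$ shifts the Gaussian derivative kernels by at most $g$. It therefore changes $M_{ij}$ by $O(g/s)$ in variation norm.

Under both $\mathbb P$ and $\mathbb P^\otimes$, the three groups $(\xi,A_g)$, $(Y_{-i},Y_{j+1})$ and $B_g$ are within $\beta(g-i)+\beta(g-j)$ of independence. Exact independence would make the modified measure zero. Hence $M_{ij}\to0$ in variation norm.

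The density of $M_{ij}$ with respect to $\tilde P+\tilde Q$ is bounded in $L^4$, so it also tends to zero in $L^2$. Thus $|M_{ij}T|\le o(1)\|T\|_2$. By (3.3) and $\Lambda(\infty)<\infty$, dominated convergence applies to the sum over $(i,j)$. The covariances add up to $\kappa_{11}$, and (3.1) gives (4.2).

**Proof of (4.2) in case (ii).** Choose $R\ge10K/3$, and consider the signed measure

$$\tilde P-C_R(-\partial_x,-\partial_y)\tilde Q,\tag{4.3}$$

where $x$ and $y$ are the coordinates $V^-$ and $V^+$. Take its Fourier transform conditionally on $\xi$. On $|\theta|,|\theta'|\le\ell^{-2/5}$, the expected modulus is $O(\ell^{-K})$ by Lemma 3.4 and (3.4). Elsewhere the modulus is at most

$$C(1+|\theta|+|\theta'|)^Re^{-s^2(\theta^2+\theta'^2)/2}.$$

By Fourier inversion, the expected supremum of the conditional density is $O(\ell^{-K})$. Since $|A_0|,|B_0|\le C\ell$, the mass outside a square of side $O(\ell)$ is exponentially small. So (4.3) has variation norm $O(\ell^{2-K})=o(\ell^{-r})$.

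The measure $(-\partial_x)^j(-\partial_y)^k\tilde Q$ has $\tilde Q$-density

$$s^{-j-k}\,\mathbb E[\mathrm{He}_j(N)\mid\xi,V^-]\;\mathbb E[\mathrm{He}_k(N')\mid V^+].$$

The polynomial $C_R$ has no terms of degree $1,\dots,r-1$. Its terms of degree $r$ give $\ell^{-r/2}\psi_\ell$. The higher terms contribute $O(\ell^{-(r+1)/2})$ in $L^2(\tilde Q)$. This proves (4.2).

If $r=\infty$, then $C_R=1$ and $K$ is arbitrary. The same argument shows that $\mathrm{TV}(P,Q)$ decays faster than every power of $\ell$. Lemma 3.1(b) then gives the last assertion of the theorem.

**Identification of $\psi_\ell$.** Let $\phi_\xi$ be the conditional density of $V^-/(\sigma\sqrt\ell)$ given $\xi$. Its Fourier transform is bounded by $e^{-c\theta^2}$. For each $\theta$, the transform tends to $e^{-\theta^2/2}$ in $L^1(\mathbb P)$. This follows from (3.4), mixing and the central limit theorem, after deleting the first $\lfloor\ell^{1/4}\rfloor$ terms of $Z^-$.

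Consequently, every derivative of $\phi_\xi$ converges uniformly, in probability, to the corresponding derivative of the normal density. Since

$$(\sigma\sqrt\ell/s)^j\,\mathbb E[\mathrm{He}_j(N)\mid\xi,V^-]=(-1)^j\frac{\phi_\xi^{(j)}}{\phi_\xi}\Big(\frac{V^-}{\sigma\sqrt\ell}\Big),$$

the left side equals $\mathrm{He}_j(V^-/(\sigma\sqrt\ell))+o_P(1)$. The same argument applies to $V^+$.

Let $h_j(x)$ be $\mathcal T_{\log\ell}(\mathrm{He}_j(x/(\sigma\sqrt\ell)))$ minus its $\mu_\ell$-mean. Define

$$\chi_\ell(x,y):=\sigma^{-r}\sum_{j+k=r}\frac{\kappa_{jk}}{j!\,k!}h_j(x)h_k(y).$$

By (2.1), $Z^+/\sqrt\ell$ has bounded fourth moments in case (i), and bounded moments of all orders in case (ii). Hence $\chi_\ell$ is bounded in $L^4(Q)$ and $Q\chi_\ell^2\to\lambda^2$. Because $\|\chi_\ell\|_\infty=O(\log^2\ell)$, it is also bounded in $L^4(\tilde Q)$. The convergence in probability above therefore gives $\psi_\ell-\chi_\ell\to0$ in $L^2(\tilde Q)$.

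For large $\ell$, the measure $P^*=(1+\ell^{-r/2}\chi_\ell)Q$ is a probability measure with $Q\le2P^*$. Combining (4.2) with (3.4),

$$|(P-P^*)T|\le o(\ell^{-r/2})\|T\|_{L^2(P+P^*)}+o(\ell^{-r})\|T\|_\infty.$$

Lemma 3.1(a) yields

$$H^2(P,P^*)=o(\ell^{-r}).\tag{4.4}$$

**From one boundary to all blocks.** It suffices to consider sequences along which $(m-1)p\lambda^2\ell^{-r}\to v\in[0,\infty]$.

Suppose first that $v<\infty$. Consider $p$ independent Markov chains with initial law $\mu_\ell$ and kernel $(1+\ell^{-r/2}\chi_\ell(x,y))\mu_\ell(dy)$. By (4.4) and Lemma 3.1(b), their law is within $o(1)$ of the law of the block sums. Their likelihood ratio with respect to the product law is $\prod_i(1+X_i)$. Here the $X_i$ are the $(m-1)p$ values of $\ell^{-r/2}\chi_\ell$ at neighboring sums.

Under the product law, the $X_i$ are 1-dependent martingale differences with $\max_i\|X_i\|_\infty\to0$. Chebyshev's inequality gives $\sum X_i^2\to v$ in probability. These conditions imply $\sum X_i\Rightarrow N(0,v)$ [14]. The log-likelihood ratio therefore converges in law to $G\sim N(-v/2,v)$, and

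$$d_p(m,\ell)\to\mathbb E(1-e^G)_+=2\Phi(\sqrt v/2)-1.$$

If $v=\infty$, discard blocks or coordinates until $(m-1)p$ lies in $[M\ell^r,2M\ell^r]$. Apply the finite case along subsequences, use monotonicity, and let $M\to\infty$. □

### 4.4. The critical exponent under polynomial mixing

**Theorem 4.5.** *Fix $a>0$ and $\gamma\in(0,1)$, and put $\ell=\lfloor n^\gamma\rfloor$ and $m=\lfloor n/\ell\rfloor$. Consider the models that satisfy Assumption 2.1 and $\beta(k)=O(k^{-a})$, and let*

$$\gamma^\star:=\max\Big\{\frac13,\ \frac2{a+2}\Big\}.$$

*If $\gamma>\gamma^\star$, then $d_1(m,\ell)\to0$ in every such model. If $\gamma<\gamma^\star$, then $d_1(m,\ell)\to1$ in some such model.*

*Proof.* We have $\Lambda(\sqrt\ell)=O(\ell^{(1-a/4)_+}\log\ell)$, so Theorem 4.3 gives the first claim. For $\gamma<1/3$, apply Theorem 4.4 to the autoregression in Section 5.1. It remains to construct a model in which $d_1\to1$ whenever $m/(\ell\log\ell)^{a/2}\to\infty$.

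Take a Poisson process on $\mathbb Z\times\mathbb N$ with intensity $h^{-a-2}$ at $(v,h)$. Let $g_t$ be the maximum of the tents $(h-|t-v|)_+$ over its points. Then $\mathbb P(g_0>x)=O(x^{-a})$ and $|g_t-g_{t-1}|\le1$. With independent $\zeta_t$ uniform on $[-1,1]$, put

$$\Xi_t=(g_t-g_{t-1},\zeta_t),\qquad Y_t=g_t-g_{t-1}+\zeta_t.$$

Assumption 2.1 holds by Remark 2.2. The probability that some tent meets both $(-\infty,0]$ and $[k-1,\infty)$ is $O(k^{-a})$. Deleting all such tents makes the two sides independent, so $\beta(k)=O(k^{-a})$.

Let $x=\lceil\sqrt{2a\ell\log\ell}\rceil$ and $m=\lceil Mx^a\rceil$, with $M$ fixed. Let $E$ be the event that $Z_b>2x$ and $Z_{b+1}<-2x$ for some $b<m$. By Hoeffding's inequality, a block sum of the $\zeta_t$ exceeds $x$ in modulus with probability at most $2\ell^{-a}$. Hence $\mathbb P(|Z_1|>2x)=O(x^{-a})$. Under the product law, $E$ has probability $O(mx^{-2a})\to0$.

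Call $b$ *hit* if there is a Poisson point with $|v-b\ell|\le x$ and $5x<h\le6x$. A hit forces $g_{b\ell}>4x$. Once $7x<\ell$, hits at different $b$ are independent, and each has probability of order $x^{-a}$. A hit at $b$ is also independent of $g_{(b-1)\ell}$ and $g_{(b+1)\ell}$.

Except with probability $O(mx^{-2a}+m\ell^{-a})=o(1)$, every hit $b$ has $g_{(b\pm1)\ell}\le x$, and all block sums of $\zeta$ are at most $x$ in modulus. In that situation any hit implies $E$. Therefore $\liminf d_1\ge1-e^{-cM}$. Use monotonicity in $m$ and let $M\to\infty$. □

## 5. Examples and implementation guidance

### 5.1. Every boundary order occurs

**Autoregression.** Let $\varepsilon_t$ be an AR(1) process with coefficient $\varphi\in(0,1)$ and Student-$t_5$ innovations, as in the simulations of [1]. Let $Y_t=\mathcal T_u(\mu+\varepsilon_t)$ with $u$ fixed. The chain is geometrically β-mixing [15], and Assumption 2.1 holds with $q=2$. Since $\mathbb E[Y_k\mid\varepsilon_0]$ is strictly increasing in $\varepsilon_0$, all autocovariances are positive. Thus $r=2$, and the critical length is $(np)^{1/3}$.

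**Stochastic volatility.** Let $Y_t=\mathcal T_u(e^{U_t}\zeta_t)$. Here $U$ is a Gaussian AR(1) process with positive coefficient, and $\zeta$ is independent i.i.d. noise with a symmetric density. A joint cumulant vanishes unless each time index appears an even number of times. Moreover,

$$\kappa_{22}=\sum_{k\ge1}k\operatorname{Cov}(Y_0^2,Y_k^2)>0.$$

Thus $r=4$, and the critical length is $(np)^{1/5}$.

**Arbitrary $r\ge3$.** Let $L$ be the Legendre polynomial of degree $r-1$. Let $Y$ be the stationary Markov chain with transition density $1+xL(y)/2$ relative to the uniform law on $[-1,1]$. Then $\beta(2)=0$, Assumption 2.1 holds with $q=2$, and

$$\operatorname{Cov}\big((Z^-)^j,(Z^+)^k\big)=\tfrac12\,\mathbb E[Y_0(Z^-)^j]\;\mathbb E[L(Y_1)(Z^+)^k].$$

Integrate the last factor over $Y_1$ first, and use $\mathbb EL(Y_2)=0$. The factor vanishes for $k<r-1$. For $k=r-1$ it equals $\mathbb E[L(Y_1)Y_1^{r-1}]\ne0$. Since $\mathbb E[Y_0Z^-]=1/3$, the boundary order is $r$.

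### 5.2. The variance-optimal block length

When $r=2$, the block variance estimator has leading bias $-2\kappa_{11}/\ell$ and leading variance $2\sigma^4\ell/n$. The usual mean-squared-error rule is therefore $\ell^3\sim4\lambda^2n$ [8, 17]. For this choice, Theorem 4.4 gives

$$d_1(m,\ell)\longrightarrow2\Phi(1/4)-1\approx0.197.$$

The limit is the same for every model with $r=2$ covered by the theorem.

### 5.3. Permutation calibration

Any nominal level-$\alpha$ permutation test that permutes the $m$ vectors of block sums has level at most $\alpha+d_p(m,\ell)$. This holds for every test statistic, including the self-normalized CUSUM of [1] restricted to block boundaries when $n=m\ell$. Block permutation for particular change-point statistics was studied by Kirch [13].

Table 1 evaluates the limit formula in (4.1) for the design of [1], where $n=400$, $p=40$ and $\varphi=0.35$. It uses the untruncated value $\lambda=\varphi/(1-\varphi^2)$. The entries are asymptotic approximations, not simulation results.

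**Table 1.** Approximate distance of the block sums from independence.

| $\ell$ | 5 | 10 | 20 | 30 | 40 |
|---|---|---|---|---|---|
| Limit formula | 0.98 | 0.57 | 0.22 | 0.12 | 0.08 |

## 6. Conclusions and future directions

For conditionally nonsingular series, gaps between blocks are unnecessary once the block length exceeds an explicit power of the sample size. Under rapid mixing, the first nonzero boundary cumulant determines both that power and the whole transition. Under polynomial mixing with $a<4$, rare excursions across a boundary can force longer blocks.

Three problems remain open. For $a\le4$, our upper and lower bounds agree in the exponent but differ by logarithmic factors. Lattice-valued statistics, such as signs, are not covered by Assumption 2.1. Finally, Theorems 4.3 and 4.4 use independent coordinates, and we treat general cross-sectional dependence only after the perturbation in Theorem 4.2.
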